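# Private Importance Weighted Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a one-pass active learner for i.i.d. data, finite hypothesis classes, and bounded binary-label losses of finite slope asymmetry. The leading term of its label complexity contains no disagreement coefficient and is optimal, up to a constant, in the worst case. The learner also satisfies pure differential privacy, provided the observer is not told whether the protected example's own label was requested. Its label bound does not depend on the privacy level. For 0–1 loss, its worst-case stream length is within a constant of that of the best private learner that sees every label. Both optimality statements are for constant confidence, and the algorithm is not computationally efficient.

## 1 Introduction

A passive learner pays for the label of every example it reads. An active learner looks at each example first and pays only for those it considers useful. Labels tend to be costly when they require a medical test, an audit or an expert's reading of a personal record. In those applications the examples are also sensitive.

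Beygelzimer, Dasgupta and Langford [4] introduced importance weighted active learning (IWAL) to handle general losses. After $T$ examples their learner has excess loss $O(\sqrt{\ln(|H|T/\delta)/T})$, with probability $1-\delta$. Their main theorem bounds its expected number of labels by
$$4\theta C_l\Big(L^*T+O\big(\sqrt{T\ln(|H|T/\delta)}\big)\Big).\tag{1}$$
Here $L^*$ is the least loss in the class $H$, $C_l$ is the slope asymmetry of the loss, and $\theta$ is the disagreement coefficient, which is at least 1 in every nondegenerate problem.

**Limits of existing methods.** Three difficulties remain.

1. For general losses, the later analyses we know of [6, 7] keep a disagreement coefficient in the leading term. This coefficient can be large enough to cancel all savings.
2. Hanneke [14] removed the coefficient from the leading term for binary classification with 0–1 loss. That result comes with no privacy guarantee, and neither does (1).
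3. The private active learners we know of either treat particular classes under restricted noise [1] or use labels at the passive rate [3].

Privacy looks hard to combine with importance weighting. One example can carry a very large weight, and it can also change every later query.

**Private importance weighting.** We address all three difficulties with one algorithm. Suppose $H$ is finite, the data are i.i.d., the labels are binary, and the loss takes values in $[0,1]$. To reach excess loss $\alpha$ with probability $1-\delta$ under pure $\varepsilon$-differential privacy, $\varepsilon\le1$, the algorithm uses
$$O\Big(\Big(C_l\frac{(L^*+\alpha)^2}{\alpha^2}+\frac1\alpha\Big)\ln\frac{|H|}\delta\Big)\text{ labels}\quad\text{and}\quad O\Big(\Big(\frac{L^*}{\alpha^2}+\frac1{\alpha\varepsilon}\Big)\ln\frac{|H|}\delta\Big)\text{ examples.}$$
It is not told $L^*$. Its output belongs to $H$ for monotone margin losses and may lie outside $H$ otherwise.

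In the parameters of (1), the label bound becomes
$$O\Big(C_l\,L^{*2}\,T+\sqrt{C_l\,T\ln(|H|\ln(eT)/\delta)}\Big).\tag{2}$$
The excess loss has the same order as in [4] whenever $\varepsilon\ge\sqrt{\ln(|H|T/\delta)/T}$.

Privacy protects both the features and the label of an example. It holds against an observer who sees the output, every query rule, all other examples, and which of those examples were queried. The observer does not see whether the protected example was queried. We show that if this is made public too, the worst-case label complexity returns to the passive rate.

Section 3 gives a skeleton in which importance weights cost only a constant factor in privacy. Section 4 fills it in. Query rules are built from random committees of hypotheses, and a logarithmic number of committees controls the variance of every hypothesis. Section 5 proves the lower and upper bounds. Section 6 shows that exponential savings also survive privacy, if bounds on $\theta$ and $L^*$ are known and the stream is longer.

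### 1.1 Additional prior work

The disagreement coefficient is due to Hanneke [13]. The lower bound $\Omega(L^{*2}/\alpha^2)$ is due to Kääriäinen [18], and [4] multiplied it by the VC dimension $d$. For 0–1 loss, Hanneke [14] attains $O((d+\ln(1/\delta))L^{*2}/\alpha^2)$ labels, plus a term that is at most $\tilde O(d/\alpha)$ and is polylogarithmic in $1/\alpha$ when the star number is finite. His theorem covers infinite VC classes, which ours does not.

Two earlier ideas shape our query rules. Hanneke isolates regions of high variance and samples them more heavily. Huang et al. [16] impose a variance constraint for each hypothesis and build the query probability from hypotheses that violate it. We also use control variates, as in doubly robust estimation [8].

From the privacy literature we use the Laplace mechanism [10], the exponential mechanism [21], and its application to finite classes together with subsampling [19]. Beimel, Nissim and Stemmer [3] already used subsampling to make label complexity independent of $\varepsilon$. Fay, Mair and Sjölund [11] study privacy amplification under importance sampling, and Gupta et al. [12] study private coverage problems. Lemma 2 is a multiplicative form of the fact that privacy implies generalization [9], proved by a posterior argument as in [17].

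## 2 Preliminaries

Examples $(x_t,y_t)$ are drawn independently from a distribution $D$ on $X\times Y$. On seeing $x_t$, the learner decides irrevocably whether to request $y_t$. We write $Q_t=1$ if it does and $Q_t=0$ otherwise.

The class $H$ consists of finitely many maps $X\to Z$, with $|H|\ge2$. The loss is $l:Z\times Y\to[0,1]$. Write $l_h(x,y)=l(h(x),y)$ and $L(h)=\mathbb E\,l_h$, and let $h^*$ attain $L^*=\min_hL(h)$. The expectation of a data-dependent function of $(x,y)$ is always over a fresh example. Suprema over $y$ are assumed measurable.

The *slope asymmetry* [4] is the least $C_l$ such that $|l(z,y')-l(z',y')|\le C_l|l(z,y)-l(z',y)|$ for all $z,z',y,y'$. Our proofs use the following condition instead.

**Definition 1.** For $\kappa\ge1$, the class $H$ is *$\kappa$-regular* if for all $f,h\in H$ and all $x,y,y'$,
$$(l_h-l_f)(x,y')-(l_h-l_f)(x,y)\le\kappa\,l_f(x,y).$$

**Lemma 1.**

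(a) If $l$ is a metric, every class is 2-regular.

(b) If $Y=\{\pm1\}$ and $l(z,y)=\phi(yz)$ with $\phi$ monotone, every class is $(1+C_l)$-regular.

(c) If $Y=\{\pm1\}$ and $l$ is arbitrary, each $h$ can be replaced, without looking at data, by a predictor $\tilde h$ with $l_{\tilde h}\le l_h$, so that the resulting class is $(1+C_l)$-regular.

*Proof.* Fix $x$ and put $g=(l_h-l_f)(x,\cdot)$. For (a), $g(y')\le l(h(x),f(x))\le g(y)+2l_f(x,y)$.

For (b), $g(1)g(-1)\le0$. So if $g(y')>g(y)$, then $g(y)\le0$ and $g(y')-g(y)\le(1+C_l)|g(y)|\le(1+C_l)l_f(x,y)$.

For (c), consider the predictions $h'(x)$, $h'\in H$, that are no worse than $h(x)$ under either label. Let $\tilde h(x)$ be one with the smallest sum of the two losses. No prediction chosen in this way is strictly better than another under both labels. Hence $g(1)g(-1)\le0$ in the new class, and the argument for (b) applies. ∎

Thus every loss covered by (1) is covered here, as are multiclass 0–1 loss and absolute loss on $[0,1]$.

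A learner publishes a *transcript*, which includes its output and the number of examples it read. Ours also publishes its query rules.

**Definition 2.** A learner is *$\varepsilon$-private* if, for any two streams that differ only in the pair $(x_t,y_t)$, the probability of any event determined by the transcript and $(Q_i)_{i\ne t}$ changes by a factor of at most $e^\varepsilon$.

This must hold for all streams, not just typical ones. It says that the transcript is differentially private [10] and the requests are jointly private in the sense of [20]. Throughout,
$$0<\varepsilon\le1,\qquad 0<\delta\le\tfrac12,\qquad q=\varepsilon/13,\qquad \Lambda=s+\ln|H|,$$
where $s\ge1$ is a confidence parameter.

We use one standard tail bound. If $X_1,\dots,X_n\in[0,1]$ have conditional means in $[a,b]$ given the past, then each of
$$\sum_tX_t\ge\frac{na}2-s,\qquad\sum_tX_t\le2nb+s\tag{3}$$
fails with probability at most $e^{-s}$. This follows from Markov's inequality, since $e^{-x}\le1-x/2$ and $e^x\le1+2x$ on $[0,1]$. We set $0/0=0$.

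## 3 The private skeleton

Our learner works in rounds on disjoint, consecutive parts of the stream. The parameters of a round depend only on what earlier rounds published.

> **Algorithm 1** Round
>
> The parameters are a rate $0<\beta\le q$, a budget $N\ge1$, a query rule $p:X\to[0,1]$, and countably many candidates $o$ with summable base weights $\pi(o)>0$. Each candidate has functions $a_o(x,y)$ and $a'_o(x)$. For some $u:X\to[0,1]$ they must satisfy
> $$|a_o|\le u,\qquad|a'_o|\le1,\qquad p\ge\beta u.$$
> 1. Read $n=\lceil N/\beta\rceil$ examples, requesting each label independently with probability $p(x_t)$.
> 2. Set $\xi_t(o)=\beta\big(Q_t\,a_o(x_t,y_t)/p(x_t)+a'_o(x_t)\big)$.
> 3. Publish $o$, drawn with probability proportional to $W(o)=\pi(o)\exp\sum_t\xi_t(o)$.

In the analysis we replace $N$ by $\beta n\in[N,2N]$.

The *label mass* of a round is $n\,\mathbb Ep$, and that of a run is the sum over its rounds. Let $\bar p_t$ be the mean of the rule in force at time $t$. Then $\exp\sum_t(Q_t-2\bar p_t)$ is a supermartingale. So with probability at least $1-e^{-s}$,
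$$\text{number of labels}\le2\,(\text{label mass})+s.\tag{4}$$

### 3.1 Safety

A large importance weight is used with proportionally small probability, and the two effects cancel.

**Theorem 3.1.** A learner made of rounds of Algorithm 1 is $\varepsilon$-private.

*Proof.* Fix a position $t$. Rounds that end before $t$ do not depend on $(x_t,y_t)$. Condition on them, and on the other coins of the round containing $t$, whose law also does not depend on $(x_t,y_t)$. Later rounds depend on $(x_t,y_t)$ only through the output of this round, so it suffices to treat that output.

Let $P_0$ be its distribution when the term $\xi_t$ is deleted. Adding a term of absolute value at most $r$ to every exponent changes each probability by a factor within $e^{\pm2r}$.

Put $p=p(x_t)$ and $\sigma=\beta u(x_t)/p$, so that $\sigma\le1$ and $p\sigma\le\beta$. We have $|\xi_t|\le\beta+Q_t\sigma$. After averaging over $Q_t$, the ratio of any output probability to its value under $P_0$ is at most
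$$e^{2\beta}(1-p+pe^{2\sigma})\le e^{2\beta}(1+7p\sigma)\le e^{9\beta}.$$
By Jensen's inequality it is at least $e^{-2\beta-2p\sigma}\ge e^{-4\beta}$. Both bounds hold for every value of $(x_t,y_t)$, and $13\beta\le\varepsilon$. ∎

The first paragraph also lets us insert rounds of any other kind, provided each is $\varepsilon$-private on its own examples.

The next lemma lets us evaluate functions of a round's output on the data that produced it.

**Lemma 2.** Let $\omega_1,\dots,\omega_n$ be i.i.d. Let $G$ be a countably valued randomized output whose probabilities change by a factor of at most $e^c$ when one $\omega_t$ is replaced. Let $\varphi_G$ be a $[0,1]$-valued function determined by $G$. Then each of
$$\sum_t\varphi_G(\omega_t)\ge\tfrac12e^{-c}n\,\mathbb E\varphi_G-s,\qquad\sum_t\varphi_G(\omega_t)\le2e^cn\,\mathbb E\varphi_G+s$$
fails with probability at most $e^{-s}$.

*Proof.* Given $G$ and $\omega_{<t}$, the law of $\omega_t$ has density $\Pr(G\mid\omega_{\le t})/\Pr(G\mid\omega_{<t})\in[e^{-c},e^c]$ with respect to its unconditional law. Apply (3) conditionally on $G$. ∎

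## 4 Private importance-weighted active learning

We now choose the query rules. All routines in this section take an *envelope* $u:X\to[0,1]$. The main theorem uses $u\equiv1$, and other envelopes are needed only in Section 6.

A *committee* is a finite multiset $G$ of hypotheses. We write $G+h$ for $G$ with one more copy of $h$. Suppose each committee has a gain $A_G(x,y)$ and a penalty $P_G(x,y)$. Both must lie in $[0,u(x)]$, vanish for $G=\emptyset$, and be nondecreasing in $G$.

> **Algorithm 2** Committee$(A,P,N)$
>
> Run Algorithm 1 over all committees, with budget $N$ and
> $$\beta=q,\quad p=qu,\quad\pi(G)=(2|H|)^{-|G|},\quad a_G=A_G-P_G,\quad a'_G=0.$$

The base weights sum to $(1-1/(2|H|))^{-|H|}\le2$.

The next routine takes functions $m(x,y)$ and $b_h(x)$ with values in $[0,u(x)]$. It builds a function $w(x)$ for which all the quantities $\mathbb E[m\,b_h/w]$ are small. Put $\Gamma=4e^8$.

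> **Algorithm 3** Balance$(m,(b_h),k,\nu,J)$
>
> Set $w_0=u$. For $j=0,\dots,J-1$:
> 1. Set $K_j=20\Gamma\,2^jk$ and $N_j=20\Gamma\,2^j(\Lambda+J-j)/\nu$.
> 2. With $U_G=\sum_{h\in G}b_h$, define $A_G=m\min\{1,U_G/(4w_j)\}$ and $P_G=\min\{u,U_G/K_j\}$.
> 3. Draw $G$ by Committee$(A,P,N_j)$ and set $w_{j+1}=w_j+K_jP_G$.
>
> Return $w_J$.

The last routine improves a reference hypothesis $f\in H$. Define

- $d_h(x)=\sup_y|l_h(x,y)-l_f(x,y)|$;
- $\gamma_h(x,y)$, the difference $l_h-l_f$ clipped to $[-u(x),u(x)]$;
- $c_h(x)=\max\{0,\sup_y\gamma_h(x,y)\}$.

> **Algorithm 4** Refine$(f,\nu,\alpha,u)$
>
> 1. With $v_G=\max_{h\in G}c_h$, define $A_G=v_G/8$ and $P_G=\min\{u,\max_{h\in G}l_h\}$, where empty maxima are 0. Draw $G$ by Committee$(A,P,\Lambda/\nu)$. Set
> $$v=v_G,\qquad\psi_h=(c_h-v)_+,\qquad r_h=\psi_h-\gamma_h.$$
> 2. Let $J$ be the least integer with $2^J\ge17\Gamma\nu/\alpha$. Compute
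> $$w'=\text{Balance}(\min\{u,\kappa l_f\},(\psi_h),1,\nu,J),$$
> $$w''=\text{Balance}(\min\{u,l_f\},(\min\{u,d_h\}),\kappa,\nu,J).$$
> Set $w=w'+w''+2^Jv$.
> 3. Run Algorithm 1 over $H$ with $\pi\equiv1$, budget $\Lambda/\alpha$, and
> $$\beta=\min\{q,\alpha/\nu\},\quad p=\min\{1,\beta w\},\quad a_h=\frac{r_h}4,\quad a'_h=-\frac{\psi_h+(d_h-u)_+}4.$$
> Return the hypothesis drawn.

Here $\psi_h$ is a label-free guess of $\gamma_h$, and only the residual $r_h$ is importance weighted. Since $|r_h|\le2u$ and $w\ge u$, step 3 meets the requirements of Algorithm 1 on every stream. Refine is therefore $\varepsilon$-private.

### 4.1 A generalization bound

**Theorem 4.1.** Let $H$ be $\kappa$-regular and $0<\alpha\le\nu\le1$. Refine always reads
$$O\Big(\Lambda\Big(\frac\nu{\alpha^2}+\frac1{\alpha\varepsilon}\Big)\Big)$$
examples. Suppose also that $L(f)\le\nu$ and $\mathbb E(d_{h^*}-u)_+\le\alpha$. Then with probability at least $1-14e^{-s}$, its output has loss at most $L^*+34\alpha$ and its label mass is
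$$O\Big(\Lambda\Big(\frac{\kappa\nu^2}{\alpha^2}+\frac{\mathbb Eu}\alpha\Big)\Big).$$

The proof needs two lemmas. The first says that a random committee is affordable and that no single added hypothesis improves it much. Its error term involves $\ln|H|$ only once, however large the committee is.

**Lemma 3.** With probability at least $1-5e^{-s}$, the output of Algorithm 2 satisfies
$$\mathbb EP_G\le4\,\mathbb EA_G+2s/N\tag{5}$$
and, for all $h\in H$,
$$\mathbb E(A_{G+h}-A_G)\le\Gamma\big(\mathbb E(P_{G+h}-P_G)+\Lambda/N\big).\tag{6}$$

*Proof.* Write $\xi_t(G)=X_t(G)-Y_t(G)$, where $X_t(G)=Q_tA_G/u$ and $Y_t(G)=Q_tP_G/u$ are evaluated at $(x_t,y_t)$. These lie in $[0,1]$ and have means $q\,\mathbb EA_G$ and $q\,\mathbb EP_G$.

Since $e^{X-Y}\le1+2X-Y/2$ on $[0,1]^2$, the expected weight of a fixed committee is at most
$$\pi(G)\exp\big(N(2\,\mathbb EA_G-\mathbb EP_G/2)\big).$$
The committees violating (5) thus have expected total weight at most $2e^{-s}$. The normalizing constant is at least $W(\emptyset)=1$, so (5) fails with probability at most $2e^{-s}$.

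For (6), fix the data and $h$. The map $G\mapsto G+h$ is injective. Hence the committees with $W(G+h)>e^\Lambda W(G)$ carry at most an $e^{-\Lambda}$ fraction of the weight. By a union bound, except with probability $e^{-s}$, every $h$ satisfies
$$\sum_t\big(X_t(G+h)-X_t(G)\big)-\sum_t\big(Y_t(G+h)-Y_t(G)\big)\le\Lambda+\ln(2|H|)\le2\Lambda.$$

Replacing one triple $(x_t,y_t,Q_t)$ changes each exponent by at most 2, and so each probability by a factor of at most $e^4$. By monotonicity, the summands above lie in $[0,1]$. Apply Lemma 2 to both sums, with $\Lambda$ in place of $s$, and take a union bound over $h$. Except with further probability $2e^{-s}$,
$$\tfrac12e^{-4}N\,\mathbb E(A_{G+h}-A_G)\le2e^4N\,\mathbb E(P_{G+h}-P_G)+4\Lambda.$$
This implies (6). ∎

**Lemma 4.** Let $k\ge1$ and $0<\nu\le1$, and suppose that $k=1$ or $\mathbb Em\le\nu$. The budgets used by Balance sum to $O(2^J\Lambda/\nu)$. With probability at least $1-3e^{-s}$,
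$$\mathbb E\frac{m\,b_h}{w_J}\le2^{-J}\Big(\nu+\frac{\mathbb Eb_h}k\Big)\ \text{ for all }h,\qquad\mathbb Ew_J\le\mathbb Eu+O\big(2^Jk(\mathbb Em+\nu)\big).$$

*Proof.* The bound on the budgets follows from $\sum_{j<J}2^j(J-j)\le2^{J+1}$. Apply Lemma 3 to round $j$ with confidence parameter $s+J-j$. The total failure probability is at most $5e^{-s}/(e-1)\le3e^{-s}$.

Put $V_h=\nu+\mathbb Eb_h/k$. We show by induction that $\mathbb E[m\,b_h/w_j]\le2^{-j}V_h$. For $j=0$, use $m\,b_h/u\le\min\{m,b_h\}$.

For the inductive step we claim that, pointwise,
$$\frac{m\,b_h}{w_{j+1}}\le4(A_{G+h}-A_G)+\frac{m\,b_h}{4w_j}+\frac{b_h}{K_j}.$$
Where $u=0$ all terms vanish. Elsewhere, one of three cases applies.

- If $U_G\le3w_j$, then $U_G+b_h\le4w_j$, because $b_h\le u\le w_j$. The first term then equals $m\,b_h/w_j$.
- If $3w_j<U_G\le K_ju$, then $w_{j+1}\ge4w_j$, and the second term suffices.
- If $U_G>K_ju$, then $w_{j+1}\ge K_ju\ge K_jm$, and the third term suffices.

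Now $P_{G+h}-P_G\le b_h/K_j$. Taking expectations and using (6) gives
$$\mathbb E\frac{m\,b_h}{w_{j+1}}\le5\Gamma\Big(\frac{\mathbb Eb_h}{K_j}+\frac{\Lambda+J-j}{N_j}\Big)+\frac{2^{-j}V_h}4\le2^{-j-1}V_h.$$

Finally, (5) and $A_G\le m$ give $\mathbb Ew_{j+1}-\mathbb Ew_j\le4K_j\,\mathbb Em+2k\nu$. Sum over $j$. ∎

*Proof (of Theorem 4.1).* Clipping is monotone and 1-Lipschitz, so regularity gives, pointwise,
$$-l_f\le\gamma_h\le l_h,\qquad|\gamma_h|\le\min\{u,d_h\},\qquad c_h-\gamma_h\le\kappa l_f.\tag{7}$$
Applying Definition 1 to $(f,h)$ and to $(h,f)$ also gives $d_h\le\kappa(l_h+l_f)$. Hence
$$\mathbb Ed_h\le\kappa(L(h)+\nu).\tag{8}$$

*The control variate.* In step 1, (7) gives $v\le P_G+\kappa l_f$. By (5), $\mathbb Ev\le\mathbb Ev/2+2\nu+\kappa\nu$. Moreover, $A_{G+h}-A_G=\psi_h/8$ and $P_{G+h}-P_G\le l_h$. So on the event of Lemma 3,
$$\mathbb Ev\le6\kappa\nu,\qquad\mathbb E\psi_h\le8\Gamma(L(h)+\nu)\ \text{ for all }h.\tag{9}$$

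*The variance.* We claim that
$$r_h^2\le v\,l_h+2\psi_h\min\{u,\kappa l_f\}+2\min\{u,d_h\}\min\{u,l_f\}.\tag{10}$$
If $r_h<0$, then $-r_h\le c_h-\psi_h\le v$ and $-r_h\le\gamma_h\le l_h$, so the first term suffices.

If $r_h\ge0$, then $r_h\le c_h-\gamma_h\le\kappa l_f$, and so
$$r_h\le\min\{\psi_h,\kappa l_f\}+(-\gamma_h)_+.$$
Square this, and use $\psi_h\le u$ and $(-\gamma_h)_+\le\min\{u,d_h,l_f\}$, to obtain (10).

Lemma 4 applies to both calls in step 2. Divide the three terms of (10) by $2^Jv$, $w'$ and $w''$ respectively. With (8) and (9), this gives
$$\mathbb E\frac{r_h^2}w\le2^{-J}\big((16\Gamma+3)L(h)+(16\Gamma+6)\nu\big)\le\frac\alpha\nu\,(L(h)+\nu).\tag{11}$$
In both calls $k(\mathbb Em+\nu)\le2\kappa\nu$. Since $2^J=O(\nu/\alpha)$,
$$\mathbb Ew\le2\,\mathbb Eu+O(\kappa\nu^2/\alpha).\tag{12}$$

*The selection.* Put $g_h=\gamma_h+(d_h-u)_+$. Then $|g_h|\le1$ and
$$l_h-l_f\le g_h\le l_h-l_f+2(d_h-u)_+.$$
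Let $\Delta_h=L(f)+\mathbb Eg_h-L^*$. It follows that $\Delta_h\ge L(h)-L^*$ and $\Delta_{h^*}\le2\alpha$. Because $g_h\ge-l_f$, we also have $\mathbb Eg_h^2\le\mathbb E|g_h|\le\Delta_h+2\nu$.

In step 3 we have $|\xi_t(h)|\le1$. Given $(x_t,y_t)$, the mean of $\xi_t(h)$ is $-\beta g_h/4$. Its variance is $\beta^2r_h^2(1-p)/(16p)$, which is at most $\beta r_h^2/(16w)$. By (11) and $\beta\le\alpha/\nu\le1$,
$$\mathbb E\,\xi_t(h)^2\le\frac\beta8\cdot\frac\alpha\nu(\Delta_h+2\nu)\le\frac\beta8(\Delta_h+2\alpha).$$

Write $S(h)=\sum_t\xi_t(h)$ and $M=N(L(f)-L^*)/4$. Use $\mathbb Ee^{\pm\xi}\le\exp(\pm\mathbb E\xi+\mathbb E\xi^2)$ and Markov's inequality. Except with probability $2e^{-s}$,
$$S(h)\le M-\frac{N\Delta_h}8+\frac{N\alpha}4+\Lambda\ \text{ for all }h,\qquad S(h^*)\ge M-N\alpha-\Lambda.$$
Except with probability $e^{-s}$, the output $\hat h$ has $S(\hat h)\ge S(h^*)-\Lambda$. Together these give
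$$L(\hat h)-L^*\le\Delta_{\hat h}\le10\alpha+24\Lambda/N\le34\alpha.$$

*The cost.* The budgets in steps 1 and 2 sum to $O(\Lambda/\alpha)$. These steps therefore read $O(\Lambda/(\alpha\varepsilon))$ examples and have label mass $O(\Lambda\,\mathbb Eu/\alpha)$. Step 3 reads $O(\Lambda/(\alpha\beta))$ examples and has label mass $O(\Lambda\,\mathbb Ew/\alpha)$, which (12) bounds. The failure probabilities sum to $(5+3+3+3)e^{-s}$. ∎

## 5 Label complexity

We first determine what any learner must pay, and then show that Refine, started from a rough hypothesis, matches the leading cost.

### 5.1 A lower bound on label complexity

The construction below is that of [4], with unequal costs for the two kinds of error. Part (c) adds a standard packing argument [2].

**Theorem 5.1.** Let $C\ge1$, let $d\ge3$ be an integer, and let $0<16\alpha\le\eta\le1/C$. There are a loss of slope asymmetry $C$, equal to 0–1 loss when $C=1$, and a class of size $2^d$ with the following property. Suppose that, for every $D$ with $L^*\le\eta$, a learner with probability at least $7/8$ reads at most $T$ examples, requests at most $M$ labels, and attains excess loss at most $\alpha$. Then:

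(a) $M=\Omega(Cd\eta^2/\alpha^2)$ and $T=\Omega(d\eta/\alpha^2)$.

(b) If the entire sequence $(Q_t)$ is $\varepsilon$-differentially private, then $M=\Omega(e^{-\varepsilon}d\eta/\alpha^2)$.

(c) If $C=1$ and the learner is $\varepsilon$-private, then $T=\Omega(d/(\alpha\varepsilon))$.

*Proof.* Let $Z=Y=\{\pm1\}$, with $l(-1,1)=1$, $l(1,-1)=1/C$, and no loss for correct predictions. Let $X=\{0,\dots,d\}$, and let $H$ contain all $h$ with $h(0)=-1$. The point 0 always has label $-1$.

Give each other point mass $C\eta/d$, and put $\tau=8\alpha/\eta\le1/2$. For $\sigma\in\{\pm1\}^d$, let
$$\Pr(y=1\mid x=i)=\frac{1+\tau\sigma_i}{C+1}.$$
Then $L^*\le\eta$, and predicting $-\sigma_i$ at $i$ costs an excess of $\eta\tau/d$.

Stop the learner before it exceeds $T$ or $M$. A successful output has at most $d/8$ wrong signs, so the expected fraction of wrong signs is at most $1/4$. Compare the laws of the learner's observations under $\sigma$ and under $\sigma$ with bit $i$ flipped. Their total variation distance, averaged over $\sigma$ and $i$, must be at least $1/2$. By the inequalities of Pinsker and Jensen, their average KL divergence is at least $1/2$.

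Only queries at $i$ contribute to that divergence. Each contributes at most $32\tau^2/(C+1)$, by the bound $(a-b)^2/(b(1-b))$ for Bernoulli means $a,b$. So for some $\sigma$, the expected number of queries at nonzero points is at least
$$\frac{d(C+1)}{64\tau^2}\ge\frac{Cd\eta^2}{4096\,\alpha^2}.$$
This number is at most $M$ and at most $C\eta T$, which proves (a).

In case (b), the stopped sequence of requests is still private. Therefore $\Pr(Q_t=1,\,x_t\ne0)\le e^\varepsilon C\eta\Pr(Q_t=1)$. The same number is then at most $e^\varepsilon C\eta M$.

For (c), give each $i\ge1$ mass $8\alpha/d$ and the deterministic label $\sigma_i$. Let $E_\sigma$ be the event that the learner stops by time $T$ with at most $d/8$ wrong signs. With probability at least $3/4$, at most $32\alpha T$ of the first $T$ points are nonzero. So on some such stream $E_\sigma$ has probability at least $1/2$.

Replace those examples one at a time by $(0,-1)$. On the resulting constant stream, $\Pr(E_\sigma)\ge\frac12e^{-32\alpha\varepsilon T}$ for every $\sigma$. By Hoeffding's inequality, the average of this probability over $\sigma$ is at most $e^{-9d/32}$. Hence $32\alpha\varepsilon T\ge9d/32-\ln2=\Omega(d)$. ∎

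Part (b) is the passive rate. It explains why Definition 2 hides $Q_t$ when protecting example $t$.

### 5.2 An upper bound on label complexity

**Theorem 5.2.** Let $H$ be finite and $\kappa$-regular, and let $0<\alpha\le1$. There is an $\varepsilon$-private one-pass learner such that, for every $D$, with probability at least $1-\delta$:

1. it returns $\hat h\in H$ with $L(\hat h)\le L^*+\alpha$;
2. it requests $O\Big(\Big(\kappa\dfrac{(L^*+\alpha)^2}{\alpha^2}+\dfrac1\alpha\Big)\ln\dfrac{|H|}\delta\Big)$ labels;
3. it reads $O\Big(\Big(\dfrac{L^*}{\alpha^2}+\dfrac1{\alpha\varepsilon}\Big)\ln\dfrac{|H|}\delta\Big)$ examples.

The constants are absolute, and the learner is not given $L^*$. The bound in item 3 holds surely if $L^*$ is replaced by 1.

*Proof.* Set $s=\ln(21/\delta)$. We obtain excess loss $34\alpha$, and the theorem follows by rescaling $\alpha$.

First run Algorithm 1 over $H$ with $p=\beta=q$, $\pi\equiv1$, $a_h=-l_h$, $a'_h=0$ and $N=\Lambda/\alpha$. Call the output $f$, and write $\hat L(h)=\sum_tQ_tl_h(x_t,y_t)$. By (3) and the sampling rule, except with probability $3e^{-s}$,
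$$\tfrac12NL(f)-\Lambda\le\hat L(f)\le\hat L(h^*)+\Lambda\le2NL^*+2\Lambda.$$
So $L(f)\le4L^*+6\alpha$.

Next read a fresh batch of the same size, again querying with probability $q$. Publish $R=\hat L(f)+\zeta$, where $\hat L$ is computed on the new batch and $\zeta$ is a standard Laplace variable. Relative to omitting one example, including it with probability $q$ multiplies the density of $R$ by a factor in $[e^{-q},e^{2q}]$. This round is therefore $\varepsilon$-private.

Let $\nu$ be $2R/N+4\alpha$, clipped to $[\alpha,1]$. Except with probability $3e^{-s}$,
$$\tfrac12NL(f)-2s\le R\le2NL(f)+2s,$$
and then $L(f)\le\nu\le16L^*+32\alpha$.

Finally run Refine$(f,\nu,\alpha,1)$. Its envelope condition holds because $d_{h^*}\le1$. The first two rounds have label mass $O(\Lambda/\alpha)$ and read $O(\Lambda/(\alpha\varepsilon))$ examples. Theorem 4.1 and (4) now give items 1–3, with total failure probability $21e^{-s}$. The sure bound follows from $\nu\le1$, and privacy follows from Theorem 3.1. ∎

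By Lemma 1, we may take $\kappa=1+C_l$ for any binary-label loss, passing to the predictors $\tilde h$ if necessary. For constant $\delta$, and in the range of Theorem 5.1, the leading label term is thus optimal up to an absolute constant, including its dependence on $C_l$. The whole label bound is optimal when also $\alpha\le C_l\eta^2$. For 0–1 loss, the same run has optimal stream length.

The following form holds at all times and compares directly with (1).

**Corollary 1.** Let $H$ be finite, let $Y=\{\pm1\}$, and let the loss have slope asymmetry $C_l<\infty$. Put $\lambda_T=\ln(|H|\ln(eT)/\delta)$. There is an $\varepsilon$-private learner such that, with probability at least $1-\delta$, for every $T$ its current predictor $h_T$ satisfies
$$L(h_T)\le L^*+O\Big(\sqrt{\frac{\lambda_T}T}+\frac{\lambda_T}{\varepsilon T}\Big),$$
and it has requested $O\big(C_lL^{*2}T+\sqrt{C_l\lambda_TT}\big)$ labels. For monotone margin losses, $h_T\in H$.

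*Proof.* Divide the stream into blocks of length $n_i=2^{i-1}$. On block $i$, run Theorem 5.2 with failure probability $\delta/(2i^2)$ and accuracy
$$\alpha_i=c\Big(\sqrt{\frac{\ell_i}{n_i}}+\frac{\ell_i}{\varepsilon n_i}\Big),\qquad\ell_i=\ln\frac{2i^2|H|}\delta.$$
For a large absolute constant $c$, the run surely fits in the block. If $\alpha_i>1$, request nothing and return a fixed hypothesis. Let $h_T$ be the output of the last completed block, which has length at least $T/4$.

Block $i$ uses $O(C_lL^{*2}n_i+C_l\ell_i+\sqrt{\ell_in_i})$ labels, and never more than $n_i$. Use $\min\{n_i,C_l\ell_i\}\le\sqrt{C_l\ell_in_i}$ and sum over the blocks begun by time $T$. The blocks are disjoint, so privacy is preserved. ∎

## 6 Other cases of low label complexity

When the disagreement coefficient is small, the term $1/\alpha$ in Theorem 5.2 can be reduced. Following [4], put $\rho(f,h)=\mathbb E\sup_y|l_f-l_h|$, and let $B(f,r)$ be the closed $\rho$-ball in $H$. The disagreement coefficient is at most $\theta$ if
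$$\mathbb E\max_{h\in B(h^*,r)}\sup_y|l_h-l_{h^*}|\le\theta r\quad\text{for all }r>0.$$

**Theorem 6.1.** Let $H$ be finite and $\kappa$-regular, and let $0<\alpha\le1$. Suppose the learner is given $\eta\ge L^*$ and a bound $\theta\ge1$ on the disagreement coefficient. Put $\lambda=\ln(|H|\ln(e/\alpha)/\delta)$. There is an $\varepsilon$-private one-pass learner that, with probability at least $1-\delta$, returns a hypothesis of loss at most $L^*+\alpha$ using
$$O\Big(\kappa\lambda\Big(\frac{\eta^2}{\alpha^2}+\frac{\theta\eta}\alpha+\theta\ln\frac e\alpha\Big)\Big)\text{ labels}\quad\text{and}\quad O\Big(\lambda\Big(\frac\eta{\alpha^2}+\frac\theta{\alpha\varepsilon}\Big)\Big)\text{ examples.}$$
Privacy holds even if the given bounds are wrong.

Since $\theta\eta/\alpha\le\eta^2/\alpha^2+\theta^2$, the label cost beyond the leading term is polylogarithmic in $1/\alpha$ for fixed $\theta$. The balls $B(f,r)$ depend on the unknown marginal, so the envelope must itself be learned privately.

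**Lemma 5.** In the setting of Theorem 6.1, let $f\in H$ and $0<\alpha\le\nu\le1$. There is an $\varepsilon$-private round that reads $O(\theta\Lambda/(\alpha\varepsilon))$ examples, requests no labels, and publishes $u:X\to[0,1]$. If $L(f)\le\nu$, then with probability at least $1-6e^{-s}$,
$$\mathbb Eu\le64\,\theta\kappa\nu,\qquad\mathbb E(d_{h^*}-u)_+\le\alpha.$$

*Proof.* Put $\mu=2\kappa\nu$, so that $\rho(f,h^*)\le\mu$ by (8). Read $n=\lceil100\,\theta\Lambda/(\alpha q)\rceil$ points, put $N=qn$, and write $\hat{\mathbb E}$ for their empirical mean. For each subset $G\subseteq H$, define
$$u_G=\max_{h\in G}d_h,\qquad R(G)=\max\Big\{3\mu,\ \max_{h\in G}\hat{\mathbb E}d_h\Big\}.$$
Draw $G$ with probability proportional to
$$W(G)=|H|^{-|G|}\exp\Big(N\Big(\frac{\hat{\mathbb E}u_G}{18\theta}-R(G)\Big)\Big),$$
and publish $u=u_G$. Replacing one example changes each exponent by at most $2q$, so the draw of $G$ is $4q$-private.

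There are at most $|H|$ distinct balls centered at $f$, and $\Lambda/n\le\mu/2$. By (3), except with probability $3e^{-s}$:

- $\hat{\mathbb E}d_{h^*}\le3\mu$;
- $\mathbb Ed_h\le2\hat{\mathbb E}d_h+\mu$ for every $h$;
- $\hat{\mathbb E}u_B\le2\,\mathbb Eu_B+\mu$ for every ball $B$ centered at $f$.

Work on this event. Take any $G$ and write $R=R(G)$. Then $G\subseteq B:=B(f,7R/3)\subseteq B(h^*,3R)$. Therefore
$$\mathbb Eu_G\le\mathbb Eu_B\le\mu+3\theta R\le4\theta R,\qquad\hat{\mathbb E}u_G\le9\theta R.$$
It follows that $W(G)\le|H|^{-|G|}e^{-NR/2}$. The factors $|H|^{-|G|}$ sum to at most $e$, and $W(\emptyset)=e^{-3N\mu}$. So $R(G)>8\mu$ has probability at most $e^{1-N\mu}\le e^{-s}$. This proves the first bound.

For the second, put $\varphi_G=(d_{h^*}-u_G)_+$, which vanishes if $h^*\in G$. On the remaining subsets, adding $h^*$ is injective and leaves $R$ unchanged. It multiplies the weight by $|H|^{-1}\exp(N\hat{\mathbb E}\varphi_G/(18\theta))$. Hence $\hat{\mathbb E}\varphi_G\le18\theta\Lambda/N$, except with probability $e^{-s}$.

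Since $e^{-4q}\ge1/2$, Lemma 2 gives, except with further probability $e^{-s}$,
$$\mathbb E\varphi_G\le4\hat{\mathbb E}\varphi_G+4s/n\le76\,\theta\Lambda/N\le\alpha.\qquad∎$$

*Proof (of Theorem 6.1).* A *stage* with parameter $a$ applies Lemma 5 and then Refine, both with $a$ in place of $\alpha$, and replaces $f$ by the result.

Start with any $f$ and with $\nu=1$. While $\nu>4(\eta+\alpha)$, run a stage with $a=\nu/136$ and then halve $\nu$. By Theorem 4.1, the new $f$ has loss at most $\eta+\nu/4\le\nu/2$. So $L(f)\le\nu$ is maintained. There are at most $\log_2(1/\alpha)$ such stages, each of label mass $O(\theta\kappa\Lambda)$.

When the loop ends, $\alpha\le\nu\le4(\eta+\alpha)$. Run one more stage with $a=\alpha/34$. It attains excess loss $\alpha$ with label mass $O(\kappa\Lambda(\nu^2/\alpha^2+\theta\nu/\alpha))$.

The lengths of the loop stages grow geometrically and sum to $O(\theta\Lambda/(\alpha\varepsilon))$. The last stage reads $O(\Lambda\nu/\alpha^2+\theta\Lambda/(\alpha\varepsilon))$ examples. Take $s=\ln(21\log_2(2/\alpha)/\delta)$, and apply (4) and a union bound. ∎

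Additional unlabeled data can also replace $\ln|H|$ by metric entropy.

**Observation 6.2.** Allow $O((\alpha^{-2}+|H|^2/(\alpha\varepsilon))\ln(|H|/\delta))$ further unlabeled examples. Then the privacy, accuracy and label bounds of Theorem 5.2 hold with excess loss $4\alpha$, and with $|H|$ in the label bound replaced by the $\alpha$-packing number of $(H,\rho)$.

*Proof.* On $n$ unlabeled examples, publish all empirical pairwise distances with independent Laplace noise of scale $|H|^2/(\varepsilon n)$. This is $\varepsilon$-private. For $n$ of the stated order, every published distance is within $\alpha$ of its true value with probability at least $1-\delta/2$.

Take a maximal subset whose published distances exceed $2\alpha$. It is an $\alpha$-packing and a $3\alpha$-cover. Since $|L(f)-L(h)|\le\rho(f,h)$, it remains to apply Theorem 5.2 to this subset with failure probability $\delta/2$. ∎

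For binary 0–1 loss and VC dimension $d$, the logarithm of the packing number is $O(d\ln(e/\alpha))$ [15].

## 7 Implementation

Each query decision needs only the current point and the published rule, so the holder of an example can make it locally. Drawing a committee is much harder, because Algorithm 2 samples from a distribution over multisets of hypotheses. We make no claim that this can be done efficiently, and we have not optimized the constants. We also do not know whether the factor $\theta$ in the stream length of Theorem 6.1 is necessary.
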